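\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\dL}{d_{\mathrm{Lev}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Decompounding off the lattice: an all-or-nothing transition for discretely observed compound Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ equispaced increments of a compound Poisson process with an unknown discrete jump law, and ask how far apart the observations may be if the atoms are rationally independent. For weights that vary regularly with index $-1/\alpha$ we find a sharp threshold: the critical sample size is $(1-\alpha)e^{\alpha}$ times the expected number of distinct jump sizes in the path. Above it, an estimator built from the integer relations among the increments is consistent in total variation. Below it, every estimator fails for almost every position of the atoms, even in the weak topology. The critical sampling interval is thus a power of $n$, whereas spectral estimators are known to work only up to order $\log n$. For $\alpha<1/2$ and a polynomial range of sampling intervals, the same estimator obeys the functional central limit theorem of continuous observation.
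\end{abstract}

\section{Introduction}

Consider the compound Poisson process
\[
X_t=\gamma t+\sum_{i=1}^{\mathcal N_t}Y_i,\qquad t\ge0,
\]
where $\mathcal N$ is a Poisson process of intensity $\lambda$ and the jumps $Y_i$ are drawn from a distribution $F$, independently of each other and of $\mathcal N$. The decompounding problem is to estimate $F$, or the L\'evy distribution $N=\lambda F$, from $X_\Delta,\dots,X_{n\Delta}$. Its difficulty grows quickly with the sampling interval $\Delta$. Efficient variances are exponential in $\lambda\Delta$, and for large $\Delta$ the law of an increment is typically close to a Gaussian one.

Coca \cite{C18} proved efficient functional central limit theorems for a model in which $F$ has atoms, and showed how exact additive relations between them enter the limiting variances. The atoms there lie on a known lattice, so such relations are as plentiful as possible. Atoms placed at random satisfy no such relation. This is the case, for instance, when $F$ is drawn from a Dirichlet or Pitman--Yor process with a continuous base measure. We ask how many increments are needed when the atoms are unknown and in general position in this sense.

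The answer is governed by $K(T)$, the expected number of distinct jump sizes up to time $T=n\Delta$. Suppose that the $j$-th largest weight of $F$ varies regularly in $j$ with index $-1/\alpha$, where $0<\alpha<1$. Our main result is an all-or-nothing transition at
\begin{equation}\label{eqThreshold}
n=(1-\alpha)\,e^{\alpha}\,K(T).
\end{equation}
With slightly more observations, $F$ can be estimated in total variation, and in particular its heavy atoms are found exactly. With slightly fewer, it cannot be estimated even in the L\'evy distance. If the L\'evy measure has weights $q_j\sim Cj^{-1/\alpha}$, the critical sampling interval is
\[
\Delta_n^*=\frac{n^{1/\alpha-1}}{e\,C\,\Gamma(2-\alpha)^{1/\alpha}}.
\]
For exponentially decreasing weights, $\Delta$ may be exponential in $n$. Moreover, if $\alpha<1/2$ and $\Delta=O(n^\kappa)$ with $\kappa<1-2\alpha$, our estimator has the same limit process as the empirical distribution of the jumps themselves.

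The estimator does not use the characteristic function. We put a Euclidean norm on the subgroup of $\R$ generated by the differences of the increments. The shortest elements turn out to be the heaviest atoms, up to sign, and projecting the sample mean on them gives the signs and the weights. This works when the number of independent integer relations among the increments is proportional to $n$, and \eqref{eqThreshold} is the point at which such relations appear. Below that point we show that the light atoms act as additive Gaussian noise. The noise hides the arithmetic, and only finitely many moments of the heavy part of $F$ remain visible.

Decompounding goes back to Buchmann and Gr\"ubel \cite{BG03}. Donsker theorems for fixed $\Delta$ are due to Nickl and Rei\ss\ \cite{NR12} and Coca \cite{C18}, and information bounds to Trabs \cite{T15}. A Bayesian treatment of integer-valued jumps is in \cite{GMM20}. The spectral estimators of Coca \cite{C18b} and of Duval and Kappus \cite{DK19} allow $\Delta$ to grow like a multiple of $\log n$. Duval \cite{D14} showed that consistent estimation over general classes of jump laws is impossible when $\Delta$ grows like a large enough power of $T$, and compared compound Poisson experiments through their moments. We use such a comparison in the last step of our lower bound.

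The idea of attacking unknown combinations of unknown numbers through their integer relations comes from cryptography. Nguyen and Stern \cite{NS99} introduced it for the hidden subset sum problem, and Coron and Gini \cite{CG21} gave a provably correct algorithm. That problem has finitely many hidden numbers and bounded, identically distributed coefficients. For lattice methods in statistics see \cite{ZSWB22}. Here there are infinitely many atoms, on all scales of weight. Since $(1-\alpha)e^\alpha<1$, the atoms occurring in the data may also outnumber the observations. To count relations we rely on the rank formula for sparse matrices of Coja-Oghlan, Erg\"ur, Gao, Hetterich and Rolvien \cite{CEGHR}. We are not aware of earlier work on decompounding that exploits rational independence.

Section \ref{SecMain} contains the notation, the assumptions, the estimator and the results. Section \ref{SecProofs} contains the proofs, beginning with auxiliary results on Poisson vectors and matrices.

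\section{Main results}\label{SecMain}

\subsection{Definitions and notation}

The L\'evy measure is $\nu=\sum_jq_j\delta_{a_j}$, with finitely or infinitely many atoms $a_j$, weights $q_1\ge q_2\ge\dots>0$ and $\lambda=\sum_jq_j<\infty$. It does not depend on $n$. The sampling interval $\Delta=\Delta_n$ satisfies $\inf_n\Delta_n>0$, and $T=n\Delta$. The increments are $Z_i=X_{i\Delta}-X_{(i-1)\Delta}$; we write $Z=(Z_1,\dots,Z_n)$ and $\bar Z$ for their mean. Except in Proposition \ref{PropDrift} the drift is known, and we take $\gamma=0$. Put
\[
K(t)=\sum_j(1-e^{-tq_j}),\qquad \nu_T=\frac1T\sum_{i=1}^{\mathcal N_T}\delta_{Y_i}.
\]
Thus $\nu_T$ is the estimator of $\nu$ that one would use if the whole path were observed.

We write $|w|$ and $w\cdot v$ for the Euclidean length and inner product in $\R^n$, and $\one=(1,\dots,1)$. A \emph{contrast} is a vector orthogonal to $\one$. The total variation norm is $\norm{\cdot}_{TV}$, the L\'evy distance is $\dL$, and $\to^{\mathcal L}$ is convergence in law. The notation $A\lesssim B$ means $A\le CB$ with $C$ independent of $n$. An event has \emph{high probability} if its probability tends to one. It has \emph{overwhelming probability} if its complement has probability $O(n^{-A})$ for every $A$.

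\subsection{Assumptions and estimators}

We use the following assumptions.
\begin{enumerate}[label=\arabic*]
\item\label{A1} The atoms $a_j$ are linearly independent over $\Q$.
\item\label{A2} The sequence $(q_j)$ is regularly varying with index $-1/\alpha$ for some $\alpha\in(0,1)$.
\end{enumerate}
Assumption \ref{A1} holds almost surely for independent atoms with continuous laws. Assumption \ref{A2} holds almost surely for Pitman--Yor weights with discount $\alpha$ \cite{PY97}. Under it we set
\[
\rho_\alpha=\frac{e^{-\alpha}}{1-\alpha}>1.
\]
The estimator requires no moment condition and no separation between the atoms.

Let $G$ be the subgroup of $\R$ generated by the differences $Z_i-Z_1$, and let $V$ be its span over $\Q$. For $x\in V$ define
\begin{equation}\label{eqNorm}
\norm{x}=\min\{|w|:\ w\in\Q^n,\ w\cdot\one=0,\ w\cdot Z=x\}.
\end{equation}
This is a quotient of the Euclidean norm, so it comes from an inner product on $V$, and $G$ is a lattice for it. It is unrelated to the size of $x$ as a real number. Let $d$ be the dimension of the space of rational contrasts with $w\cdot Z=0$. Fix $\vartheta\in(0,1)$ and put $\eta=n^{\vartheta-1}$. The estimator has two steps.
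\begin{enumerate}[label=(\roman*)]
\item Choose $b_l$, for $l=1,2,\dots$, as a shortest element of $G$ outside the rational span of $b_1,\dots,b_{l-1}$. Continue for as long as there is such an element with $\norm{b_l}^2\le1/(T\eta)$.
\item If $\bar Z\in V$, let $\sum_l\beta_lb_l$ be its orthogonal projection on the span of the $b_l$ and set
\[
\hat\nu_n=\frac1\Delta\sum_l|\beta_l|\,\delta_{\operatorname{sign}(\beta_l)\,b_l}.
\]
Otherwise set $\hat\nu_n=0$.
\end{enumerate}
We then define $\hat\lambda_n=\hat\nu_n(\R)$, $\widehat N_n(t)=\hat\nu_n((-\infty,t])$ and $\widehat F_n=\widehat N_n/\hat\lambda_n$, the last being arbitrary if $\hat\lambda_n=0$. The reason for step (i) is that $\norm{a_j}^2$ is close to $1/(d\Delta q_j)$ for the heavy atoms.

\subsection{Limit theorems}

\subsubsection{Convergence of the estimator}

The first result compares $\hat\nu_n$ with the estimator based on the whole path.

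\begin{thm}\label{ThmOracle}
Suppose that Assumption \ref{A1} holds. Suppose also that either $\limsup_nK(T)/n<1$, or Assumption \ref{A2} holds and $\limsup_nK(T)/n<\rho_\alpha$. Then, for every $\epsilon>0$,
\[
\norm{\hat\nu_n-\nu_T}_{TV}=O_{\Pr}(n^\epsilon\tau_n),\qquad\text{where}\quad\tau_n=\sum_j\min\{q_j,\eta\}.
\]
\end{thm}

The bound does not involve $\Delta$. If $q_j\lesssim j^{-1/\alpha}$, then
\begin{equation}\label{eqTau}
K(T)\lesssim T^\alpha\qquad\text{and}\qquad\tau_n\lesssim n^{-(1-\alpha)(1-\vartheta)}.
\end{equation}
If $\log q_j\sim-j/\theta$, as for a Dirichlet process with parameter $\theta$, then $K(T)\sim\theta\log T$. In that case $(1+\epsilon)\theta\log T$ observations suffice for consistency.

Step (i) uses only differences of increments. For positive jumps, knowledge of the drift can therefore be dispensed with.

\begin{prop}\label{PropDrift}
Under the assumptions of Theorem \ref{ThmOracle}, let all $a_j$ be positive and let $\gamma$ be unknown. Then $\check\nu_n=\sum_l(d\Delta\norm{b_l}^2)^{-1}\delta_{|b_l|}$ satisfies $\norm{\check\nu_n-\nu}_{TV}\to0$ in probability.
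\end{prop}

\subsubsection{A Donsker theorem and discussion of efficiency}

\begin{thm}\label{ThmDonsker}
Suppose that Assumption \ref{A1} holds, that $q_j\lesssim j^{-1/\alpha}$ for some $\alpha\in(0,1/2)$, and that $\Delta\lesssim n^\kappa$ for some $\kappa\in[0,1-2\alpha)$. Choose $\vartheta$ with $2(1-\alpha)(1-\vartheta)>1+\kappa$. Then, in $\ell^\infty(\R)$,
\[
\sqrt T\,(\widehat N_n-N)\to^{\mathcal L}\mathbb W\circ N\qquad\text{and}\qquad\sqrt{\lambda T}\,(\widehat F_n-F)\to^{\mathcal L}\mathbb B\circ F,
\]
where $\mathbb W$ is a standard Brownian motion and $\mathbb B$ a standard Brownian bridge.
\end{thm}

In \cite{C18} these processes arise as approximations for small $\lambda\Delta$. Here they are the exact limits for every fixed $\Delta$, and for polynomially growing $\Delta$. For example, with $\Delta$ fixed, $\sqrt n(\hat\lambda_n-\lambda)$ has limiting variance $\lambda/\Delta$. The efficient variance in \cite{C18}, when jumps cannot cancel, is $(e^{\lambda\Delta}-1)/\Delta^2$. This does not contradict the information bounds. They allow $\nu$ to be perturbed at sums of its atoms, which Assumption \ref{A1} rules out, and we make no claim about $\hat\nu_n$ under such perturbations.

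\subsubsection{The sharp threshold}

We now state the main result.

\begin{thm}\label{ThmMain}
Let the weights satisfy Assumption \ref{A2}.
\begin{enumerate}[label=(\alph*)]
\item If $\limsup_nK(T)/n<\rho_\alpha$, then $\norm{\hat\nu_n-\nu}_{TV}\to0$ in probability for every sequence of atoms satisfying Assumption \ref{A1}.
\item Suppose that $\liminf_nK(T)/n>\rho_\alpha$. Draw the atoms independently from a law with finite mean and a density $f$ of bounded variation, and let $\Pr$ include this draw. Let $\widetilde F_n$ be any distribution function computed from $Z$, possibly with knowledge of $(q_j)$ and $f$. Then
\[
\Pr\Big(\norm{\widetilde F_n-F}_\infty\ge\frac{q_1}{2\lambda}\Big)\to1\qquad\text{and}\qquad\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\Pr\big(\dL(\widetilde F_n,F)\le\epsilon\big)=0.
\]
\end{enumerate}
\end{thm}

By Fatou's lemma, in case (b) the sequences of atoms at which a given estimator is weakly consistent form a null set. In case (a) they form a set of full measure for $\hat\nu_n$. By Proposition \ref{PropDrift}, the threshold is the same for positive jumps with unknown drift.

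These results concern the information in exact observations. We do not give a polynomial-time algorithm for step (i), and we do not claim that the rate in Theorem \ref{ThmOracle} is optimal. We also leave aside the critical case $K(T)/n\to\rho_\alpha$ and jump laws with a continuous component.

\section{Proofs}\label{SecProofs}

Let $M_{ij}$ be the number of jumps of size $a_j$ in the $i$-th sampling interval, so that $Z_i=\sum_jM_{ij}a_j$. The $M_{ij}$ are independent Poisson variables with means $\mu_j=q_j\Delta$. We denote the columns of $M$ by $c_j\in\Z^n$, its rows by $r_i$, and the mean of the rows by $\bar r$. Let $E_0$ be the event $\sum_{i,j}M_{ij}\le T^2$. It has high probability by Markov's inequality.

\subsection{Auxiliary results on Poisson vectors}

For a Poisson variable of mean $\mu$, let $\pi_p$ be the largest probability of a residue class modulo the prime $p$, and let $\pi_\infty$ be the largest probability of a point. Then
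\begin{equation}\label{eqPi}
\pi_p\le\min\big\{e^{-\min\{\mu,1\}/3},\ p^{-1}+\mu^{-1/2}\big\},\qquad p\le\infty.
\end{equation}
For the first bound, when $\mu\le1$ both $0$ and $1$ have probability at least $\mu/3$, and adding an independent variable cannot increase $\pi_p$. The second follows from $\pi_\infty\le\mu^{-1/2}$ and unimodality, because $m$ consecutive integers contain at most $m/p+1$ members of a class.

\begin{lem}\label{LemProj}
\begin{enumerate}[label=(\alph*)]
\item Let $\Pi$ be the orthogonal projection on a fixed space of contrasts of dimension $k\ge1$, and put $x=k\mu_j$. For every integer $p\ge2$,
\[
\E\big||\Pi c_j|^2-x\big|^p\le C_p\big(x+x^{p/2}+x^pk^{-p/2}\big).
\]
\item Let $1\le D\le n$ and let $\cI$ be a set of at most $D$ indices. Let $U$ be a space of contrasts of dimension at most $D$, independent of $(c_l)_{l\in\cI}$. For every $\epsilon>0$, with overwhelming probability uniformly in these choices,
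\[
\sum_{l\in\cI}\frac{(w\cdot c_l)^2}{1+D\mu_l}\le n^\epsilon|w|^2\qquad\text{for all }w\in U.
\]
\end{enumerate}
\end{lem}

\begin{proof}
For a vector $\xi$ with independent, identically distributed coordinates of mean zero and variance one, Lemma B.26 in \cite{BS10} gives
\[
\E|\xi\cdot\Pi\xi-k|^p\le C_p\big((k\,\E\xi_1^4)^{p/2}+k\,\E\xi_1^{2p}\big).
\]
Part (a) follows with $\xi=(c_j-\mu_j\one)/\sqrt{\mu_j}$, since $\E\xi_1^{2p}\le C_p(1+\mu_j^{1-p})$.

For (b), condition on $U$, let $\Pi$ project on it, and put $y_l=\Pi c_l/\sqrt{1+D\mu_l}$. By (a), each moment of $|y_l|^2$ is uniformly bounded. Hence $\max_l|y_l|^2\le R:=n^{\epsilon/2}$ with overwhelming probability. Also $\E y_ly_l^\top=\mu_l\Pi/(1+D\mu_l)$ has operator norm at most $1/D$. Now use the matrix Chernoff inequality \cite[Theorem 1.1]{T12}: if independent positive semidefinite $n\times n$ matrices have norms at most $R$, and the mean of their sum has norm at most $1$, then the norm of the sum exceeds $t\ge e$ with probability at most $n(e/t)^{t/R}$. Apply it to the matrices $y_ly_l^\top 1\{|y_l|^2\le R\}$ with $t=n^\epsilon$.
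\end{proof}

The next lemma is a dimension-free inequality of Kolmogorov--Rogozin type; compare \cite{K76}. We include a proof of the form that we need.

\begin{lem}\label{LemKR}
There is a function $\omega$, decreasing to zero at infinity, with the following property. Let $\norm{\cdot}$ be a Euclidean norm on a subspace of the finitely supported sequences, extended by $+\infty$ outside it. Let $r$ have independent Poisson coordinates with summable means $\mu_j$, and let $e_j$ be the unit sequences. Then, for every $x$,
\[
\E\,\frac1{1+\norm{r-x}^2}\le\omega(S),\qquad\text{where}\quad S=\sum_j\mu_j\min\{\norm{e_j}^2,1\}.
\]
\end{lem}

\begin{proof}
The function $\psi(y)=e^{-\norm{y}^2/2}$ is positive definite on the group of finitely supported integer sequences. By Bochner's theorem, $\psi(y)=\E\exp(i\sum_jy_j\theta_j)$ for some random angles $\theta_j$. Each $\theta_j$ is wrapped normal with variance $\norm{e_j}^2$, or uniform if this is infinite. With $s_j=\min\{\norm{e_j},1\}$ it follows that $\Pr(1-\cos\theta_j\le\epsilon s_j^2)\le C\sqrt\epsilon$.

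By Markov's inequality, with probability at least $1-2C\sqrt\epsilon$ the indices for which this event occurs contribute at most half of $S$. So, for an independent copy $r'$ of $r$,
\[
\E\psi(r-r')=\E\exp\Big(-2\sum_j\mu_j(1-\cos\theta_j)\Big)\le e^{-\epsilon S}+2C\sqrt\epsilon.
\]
Moreover $\Pr(\norm{r-x}\le t)^2\le\Pr(\norm{r-r'}\le2t)\le e^{2t^2}\E\psi(r-r')$. We may therefore take $\omega(S)=\inf_{t,\epsilon>0}\{t^{-2}+e^{t^2}(e^{-\epsilon S}+2C\sqrt\epsilon)^{1/2}\}$.
\end{proof}

\subsection{The rank and the least singular value}

Under Assumption \ref{A2}, Karlin's asymptotics for the occupancy problem \cite[Proposition 17]{GHP07} state that, as $t\to\infty$,
\begin{equation}\label{eqKarlin}
K(t)\sim\Gamma(1-\alpha)\,\#\{j:q_j\ge1/t\},\qquad\sum_j\frac{(tq_j)^s}{s!}e^{-tq_j}\sim\kappa_sK(t),\quad s\ge1.
\end{equation}
Here $\sum_{s\ge1}\kappa_sz^s=1-(1-z)^\alpha$.

\begin{prop}\label{PropRank}
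Suppose that Assumption \ref{A2} holds and $K(T)/n\to\rho\in(0,\infty)$. Then $1-\rk(M)/n$ converges in probability to
\[
\phi(\rho)=\sup_{0<y\le1}\big\{\exp(-\alpha\rho y^{\alpha-1})-(1-\alpha)\rho y^\alpha\big\}.
\]
This limit is positive if $\rho<\rho_\alpha$ and zero otherwise.
\end{prop}

\begin{proof}
We use the following case of Theorem 1.1 in \cite{CEGHR}. Let $g$ be a polynomial with nonnegative coefficients and $g(0)=0<g'(0)$. Take a Poisson$(ng(1))$ number of independent column sums with generating function $g/g(1)$, and $n$ independent Poisson$(g'(1))$ row sums. Condition the two totals to agree; this has probability at least of order $n^{-1/2}$ by Proposition 1.7 there. If $A$ is a uniformly chosen $0$--$1$ matrix with these margins, then in probability
\begin{equation}\label{eqCEGHR}
1-\rk(A)/n\to\max_{0\le z\le1}\big\{e^{-g'(z)}-[\,g(1)-g(z)-(1-z)g'(z)\,]\big\}.
\end{equation}

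Let $K_s$ be the number of columns of $M$ with sum $s$. Both $K_s$ and $\sum_{s\ge1}K_s$ are sums of independent indicators. By \eqref{eqKarlin}, $K_s/n\to\rho\kappa_s$ and $\sum_{s\ge1}K_s/n\to\rho$ in probability. Deleting the columns with sum above a fixed $D$ thus changes $\rk(M)/n$ by at most $\rho\sum_{s>D}\kappa_s+o_{\Pr}(1)$.

Given their sums, the remaining columns are obtained by placing each jump in an independent uniform row. Call this the allocation model. Adding, removing or changing one column alters the rank by at most one. So in this model the rank has variance $O(n)$, by the Efron--Stein inequality, and its mean is determined up to $o(n)$ by the limits of the $K_s/n$.

Now take $g(z)=\rho\sum_{s\le D}\kappa_sz^s$. The proportions of columns of $A$ with each sum have the same limits, because deviations have exponentially small probability before conditioning. Given the column sums, the row sums of $A$ are multinomial, as in the allocation model. Given both margins, $A$ follows the allocation model conditioned on having no entry above one. The column sums are bounded, the largest row sum is $o_{\Pr}(n)$, and the squared row sums add up to $O_{\Pr}(n)$. Hence the conditional probability of having no entry above one is bounded away from zero in probability \cite[Section 6]{J14}. An event of high probability in the allocation model therefore has high probability for $A$. It follows that \eqref{eqCEGHR} also holds for the truncated $M$.

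Let $D\to\infty$. By Dini's theorem, $e^{-g'(z)}$ converges uniformly to $\exp(-\alpha\rho(1-z)^{\alpha-1})$. The square bracket in \eqref{eqCEGHR} equals $\rho\sum_{s\le D}\kappa_s\Pr(\mathrm{Bin}(s,1-z)\ge2)$, and it converges uniformly to $(1-\alpha)\rho(1-z)^\alpha$. This gives the limit $\phi(\rho)$.

Finally, put $u=\rho y^{\alpha-1}\in[\rho,\infty)$. The expression defining $\phi$ is positive if and only if
\[
\rho<(1-\alpha)^{\alpha-1}u^\alpha e^{-\alpha(1-\alpha)u}.
\]
Over $u>0$ the right-hand side has maximum $\rho_\alpha$. It is attained at $u=1/(1-\alpha)$, which belongs to $[\rho,\infty)$ whenever $\rho<\rho_\alpha$.
\end{proof}

For the lower bound we need more than rank $n-o(n)$: the rank must be full, in a quantitative sense.

\begin{prop}\label{PropSing}
Suppose that Assumption \ref{A2} holds and $K(T)/n\to\rho\in(\rho_\alpha,\infty)$, and put $k=\lceil\log^4n\rceil$. There are a constant $C$ and a deterministic set $\cH\subseteq\{1,\dots,k\}$, with at least $k/2$ elements and containing every $j\le\log n$, such that the matrix $L=(c_j)_{j\notin\cH}$ satisfies, with high probability,
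\[
|L^\top w|\ge e^{-C\log^2n}|w|\qquad\text{for all }w\in\R^n.
\]
\end{prop}

\begin{proof}
By \eqref{eqKarlin}, $T=n^{1/\alpha+o(1)}$ and $n\mu_n=Tq_n$ has a positive limit. Call a matrix $A$ with $n$ rows \emph{$(h,s)$-good} if at most $h$ eigenvalues of $AA^\top$ are below $s^2$. Equivalently, $|A^\top w|\ge s|w|$ on a subspace of codimension at most $h$. On $E_0$ every submatrix of $M$ has operator norm at most $T^2$.

\emph{The initial matrix.} Fix an integer $R\ge2$ with $(1-1/R)\rho>\rho_\alpha$. Let $A$ consist of the columns with $j>k$ and $R\nmid j$. Proposition \ref{PropRank}, applied to the weights with $R\nmid j$, gives $\rk(A)=n-o_{\Pr}(n)$. As in \cite{L94}, we use that the product of the nonzero eigenvalues of $AA^\top$ is a positive integer. On $E_0$ each is at most $T^4$, so only $O(n/\log n)$ of them are below $e^{-2\log^2n}$. Thus $A$ is $(o_{\Pr}(n),e^{-\log^2n})$-good.

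\emph{The reserved columns.} Let $m$ range over the powers of two in $[\log n,\zeta n]$, and let block $m$ consist of the columns $c_{Ri}$ with $m<i\le2m$. The sequence $jq_j$ is regularly varying with negative index, so
\[
\min_{j\le2R\zeta n}j\mu_j\sim(2R\zeta)^{1-1/\alpha}\,n\mu_n.
\]
We can therefore fix $\zeta>0$ so small that, for large $n$, every column of block $m$ has mean at least $36/m$. Let $\cH$ consist of the indices $j\le k$ that belong to no block. Then $L$ contains $A$ and all the blocks. We append the blocks to $A$ in decreasing order of $m$.

\emph{One column.} Let $B'\subseteq\R^n$ be a subspace independent of $c_j$, with projection $\Pi_{B'}$. We claim that
\begin{equation}\label{eqOdlyzko}
\Pr\big(|\Pi_{B'}c_j|<1/(2\sqrt n)\,\big|\,B'\big)\le\pi_\infty^{\dim B'}.
\end{equation}
This is a quantitative form of an argument of Odlyzko \cite{O88}. Take a basis matrix of $B'$ and a set $I$ of $\dim B'$ rows whose minor is largest in absolute value. By Cramer's rule, $B'$ has a basis $(w^{(i)})_{i\in I}$ that restricts to the identity on $I$ and has all entries in $[-1,1]$. On the event in \eqref{eqOdlyzko} we have $|w^{(i)}\cdot c_j|<1/2$ for every $i\in I$. The coordinates of $c_j$ outside $I$ then determine those in $I$, which proves the claim.

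\emph{One block.} Suppose that the current matrix $A$ is $(m/2,s)$-good, with $s\le1$. Let $B$ be spanned by the eigenvectors of $AA^\top$ with eigenvalue below $s^2$. Reveal the columns of block $m$ one at a time. Let $B'$ be the part of $B$ orthogonal to the columns accepted so far, and accept the next column if its projection on $B'$ has length at least $1/(2\sqrt n)$. Stop when $\dim B'\le m/8$. Before stopping, a column is rejected with probability at most $e^{-36/24}<1/4$, by \eqref{eqPi} and \eqref{eqOdlyzko}. By Hoeffding's inequality we stop within the block with probability at least $1-e^{-m/8}$.

Let $A'$ be the matrix of the $h\le m/2$ accepted columns. The $h$ singular values of $\Pi_BA'$ have product at least $(2\sqrt n)^{-h}\ge T^{-2h}$, and on $E_0$ each is at most $T^2$. So at most $h/4$ of them are below $T^{-14}$. Hence $|A'^\top y|\ge T^{-14}|y|$ on a subspace $B''$ of $B$ whose codimension in $B$ is at most $m/8+h/4\le m/4$. For $w=x+y$ with $x\perp B$ and $y\in B''$,
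\[
|A^\top w|\ge s|x|\qquad\text{and}\qquad|A'^\top w|\ge T^{-14}|y|-T^2|x|.
\]
The enlarged matrix is therefore $(m/4,sT^{-16}/3)$-good, as the next block requires.

\emph{The last block.} Here $m<2\log n$, and the means tend to infinity, so $\pi_\infty<1/4$. We can thus continue accepting columns until $B'=\{0\}$, with the same bound on the probability of failure. All $h$ singular values of $\Pi_BA'$ are at least $T^{-4h}\ge T^{-2m}$, and the final matrix is $(0,sT^{-2m-2}/3)$-good. There are $O(\log n)$ blocks, $\log T\lesssim\log n$, and the probabilities of failure add up to $o(1)$. This completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{ThmOracle} and Proposition \ref{PropDrift}}

By Assumption \ref{A1} we may identify a finite rational combination $\sum_jx_ja_j$ with the sequence $x$. Then $Z_i$, $\bar Z$ and $a_j$ correspond to $r_i$, $\bar r$ and $e_j$. The norm \eqref{eqNorm} extends to real sequences as
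\[
\norm{x}=\inf\{|w|:\ w\in\R^n,\ w\cdot\one=0,\ w\cdot c_j=x_j\text{ for all }j\},\qquad\inf\emptyset=\infty.
\]
Also $d$ is the dimension of the space of contrasts orthogonal to all columns, so $d\ge n-1-\rk(M)$.

It suffices to argue along subsequences on which $K(T)/n$ converges to some $\rho$. If $\rho<1$, bound the rank by the number of nonzero columns. Otherwise use Proposition \ref{PropRank}. In both cases there is a $\delta\in(0,1)$ such that
\begin{equation}\label{eqd}
d\ge\delta n\quad\text{with high probability.}
\end{equation}
This is the only use made of the hypothesis on $K(T)$. Put
\[
\cJ_0=\{j:q_j\ge2\eta/\delta\}\ \subseteq\ \cJ_1=\{j:q_j\ge\eta/3\}.
\]
Then $|\cJ_1|\le3\tau_n/\eta=o(n)$ and $\sum_{j\notin\cJ_0}q_j\lesssim\tau_n$. For $j\in\cJ_1$ we have $n\mu_j\ge T\eta/3\gtrsim n^\vartheta$. Let $\Pi_j$ be the projection on the contrasts orthogonal to every $c_l$ with $l\ne j$. It is independent of $c_j$, and its rank $d_j$ is $d$ or $d+1$.

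We first show that the heavy atoms are integer combinations of the differences $Z_i-Z_1$. The argument treats one prime at a time, as in work on the surjectivity of random integer matrices \cite{NW22}.

\begin{lem}\label{LemSat}
With high probability, $e_j\in G$ for all $j\in\cJ_1$.
\end{lem}

\begin{proof}
On $E_0$, every minor of $(\one,M)$ is at most $H=(n+T^2)^n$ in absolute value. Fix $j\in\cJ_1$, condition on the other columns, and suppose that $d_j\ge\delta n$. Let $\mathcal R$ be the set of integer vectors in the range of $\Pi_j$. If $e_j\notin G$, some prime divides $w\cdot c_j$ for all $w\in\mathcal R$; call such a prime bad. The group $\mathcal R$ is a direct summand of $\Z^n$, so its reduction modulo $p$ has dimension $d_j$. For $p$ to be bad, $d_j$ coordinates of $c_j$ must therefore have residues prescribed by the other coordinates. This has probability at most $\pi_p^{d_j}$.

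To reduce to finitely many primes, choose among $\one$ and the $c_l$, $l\ne j$, a basis of their span. It forms a matrix $Y$ with a nonzero maximal minor $A_0$. Let $I$ be the set of the $d_j$ rows not used in this minor. For $i\in I$, let $A_i$ be the minor of $(Y,c_j)$ on the rows $I^c\cup\{i\}$. It has the form $w\cdot c_j$ with $w\in\mathcal R$, and it equals $\pm A_0M_{ij}$ plus a function of the coordinates of $c_j$ outside $I$.

Split $I$ into sets $I_1$ and $I_2$ of size at least $h=\lfloor\delta n/2\rfloor$. The $A_i$ with $i\in I_1$ all vanish with probability at most $\pi_\infty^h$. Otherwise every bad prime divides the first nonzero one. Given the coordinates outside $I_2$, a prime that does not divide $A_0$ is bad with probability at most $\pi_p^h$. For the primes dividing $A_0$ we use the bound of the first paragraph. By \eqref{eqPi}, the probability of $E_0\cap\{e_j\notin G\}$ is thus at most
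\[
\pi_\infty^h+2\max_{1\le A\le H}\sum_{p\mid A}\pi_p^h\lesssim e^{-(h-2)\min\{\mu_j,1\}/3}\Big(1+\frac{\log H}{\mu_j}\Big).
\]
Here $h\min\{\mu_j,1\}\gtrsim n^\vartheta$, and $\log H/\mu_j\lesssim n^3$ because $\mu_j\gtrsim\Delta/n$. A union bound over $\cJ_1$ finishes the proof.
\end{proof}

For a set $\cI$ of indices, let $w_\cI(x)$ be the shortest contrast with $w\cdot c_l=x_l$ for all $l\notin\cI$. We set $w_\cI(x)=0$ if there is none. Suppose that $x$ and the $e_l$, $l\in\cI$, have finite norm. Minimising $\norm{x-\beta}$ over $\beta$ supported in $\cI$ shows that the projection of $x$ on the span of these $e_l$ has coordinates
\begin{equation}\label{eqProj}
x_l-w_\cI(x)\cdot c_l,\qquad l\in\cI.
\end{equation}

\begin{lem}\label{LemGreedy}
With high probability, the elements chosen in step (i) are, up to sign, the atoms $a_j$ with $j$ in a set $\cJ$ such that $\cJ_0\subseteq\cJ\subseteq\cJ_1$.
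\end{lem}

\begin{proof}
Apply Lemma \ref{LemProj}(a) with the projection $\Pi$ on all contrasts. For $l\notin\cJ_1$ it gives $\Pr(|\Pi c_l|^2\ge T\eta)\lesssim(q_l/\eta)\,n^{-\vartheta p/2}$. For large $p$, the sum of these bounds tends to zero. Since $|x_l|\le\norm{x}\,|\Pi c_l|$ for $x\in G$, with high probability every $x\in G$ with $\norm{x}^2\le1/(T\eta)$ is supported in $\cJ_1$.

Next, $\norm{e_j}=1/|\Pi_jc_j|$. By Lemma \ref{LemProj}(a) and \eqref{eqd}, with high probability
\begin{equation}\label{eqLength}
\norm{e_j}^{-2}=d\Delta q_j\,\big(1+O(n^{-\vartheta/4})\big)\qquad\text{uniformly in }j\in\cJ_1.
\end{equation}
Put $\epsilon=\vartheta/5$. We claim that with high probability, for all $x$ and all distinct $j,l\in\cJ_1$,
\begin{equation}\label{eqOrth}
\sum_{i\in\cJ_1}x_i^2\norm{e_i}^2\le n^\epsilon\norm{x}^2\qquad\text{and}\qquad|\langle e_j,e_l\rangle|\le n^{-2\epsilon}\norm{e_l}^2.
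\end{equation}
The first inequality follows from \eqref{eqLength} and Lemma \ref{LemProj}(b) with $D=n$. For the second, \eqref{eqProj} gives $\langle e_j,e_l\rangle/\norm{e_l}^2=-w\cdot c_l$ with $w=w_{\{l\}}(e_j)$. This vector is independent of $c_l$ and satisfies $|w|\le\norm{e_j}$. Lemma \ref{LemProj}(b) with $D=1$ then gives
\[
(w\cdot c_l)^2\le n^{\epsilon/2}(1+\mu_l)\norm{e_j}^2\lesssim n^{\epsilon/2}\Delta/(T\eta)=o(n^{-4\epsilon}).
\]

Let $x$ be an integer sequence supported in $\cJ_1$, with $x_j\ne0$ and $x\ne\pm e_j$. We show that $\norm{x}>\norm{e_j}$. If $|x_j|>n^{\epsilon/2}$, this follows from the first inequality in \eqref{eqOrth}. Otherwise apply that inequality to $x-x_je_j$, and use the second together with $|x_l|\le x_l^2$. For large $n$ we obtain
\[
\norm{x}^2\ge x_j^2\norm{e_j}^2+\big(n^{-\epsilon}-2n^{-3\epsilon/2}\big)\sum_{l\ne j}x_l^2\norm{e_l}^2>\norm{e_j}^2.
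\]

Now suppose that the elements chosen so far are signed unit sequences. Any further choice $x$ has $x_j\neq0$ for some $j\in\cJ_1$ not yet used. By Lemma \ref{LemSat}, $e_j$ is also a candidate, so $x=\pm e_j$. Step (i) therefore selects $\cJ=\{j\in\cJ_1:\norm{e_j}^2\le1/(T\eta)\}$. This set contains $\cJ_0$ by \eqref{eqd} and \eqref{eqLength}.
\end{proof}

Proposition \ref{PropDrift} follows from this lemma and \eqref{eqLength}, because $G$, $d$ and the norm do not depend on $\gamma$, and $\tau_n\to0$.

For step (ii) we need a short relation among the light parts of the rows whose coefficients do not sum to zero. Close to the threshold its existence is not evident, and it is what determines the signs of the atoms.

\begin{lem}\label{LemMean}
Let $\Lambda=\sum_{j\notin\cJ_0}\mu_j$. With high probability there is a contrast $w$ with $w\cdot c_j=\bar r_j$ for all $j\notin\cJ_0$, and the shortest one satisfies $|w|^2=O_{\Pr}(\Lambda/n)$.
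\end{lem}

\begin{proof}
In this proof we delete the columns in $\cJ_0$, which preserves \eqref{eqd}. We look for $v$ with $v\cdot\one=1$ and $\sum_iv_ir_i=0$. Then $w=\one/n-v$ is as required, and $|w|^2=|v|^2-1/n$. If $\Lambda\le1$, take $v$ uniform on the $n_0$ zero rows. As $n_0$ is binomial with parameters $n$ and $e^{-\Lambda}$, we get $|w|^2=1/n_0-1/n=O_{\Pr}(\Lambda/n)$. From now on let $\Lambda>1$.

Let $\norm{\cdot}_*$ be the norm built from the first $m=n-\lfloor\delta n/2\rfloor$ rows. We first show that
\[
S:=\sum_j\mu_j\min\{\norm{e_j}_*^2,1\}=O_{\Pr}(1).
\]
Let $\Pi$ project on the contrasts $u\in\R^m$ with $\sum_iu_ir_i=0$. By \eqref{eqd}, $\operatorname{tr}\Pi\ge\delta n/2$ with high probability. Let $\norm{\cdot}_{(i)}$, $S_{(i)}$ and $\bar r_{(i)}$ be defined from the first $m$ rows with the $i$-th removed. They are independent of $r_i$, and $S_{(i)}\ge S$. If $u$ is in the range of $\Pi$ and $u_i=-1$, then centring its other coordinates gives a contrast that represents $r_i-\bar r_{(i)}$. Since $\Pi_{ii}$ is the maximum of $u_i^2/|u|^2$ over this range,
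\[
\Pi_{ii}\le\big(1+\norm{r_i-\bar r_{(i)}}_{(i)}^2\big)^{-1}.
\]
Lemma \ref{LemKR} gives $\E[\Pi_{ii}1\{S_{(i)}>s\}]\le\omega(s)$. Summing over $i$ yields $\Pr(S>s)\le2\omega(s)/\delta+o(1)$, as claimed.

Condition on the first $m$ rows and put $\mathcal S=\{j:\norm{e_j}_*\le1\}$. Each later row is supported in $\mathcal S$ with probability at least $e^{-S}$. The number $n'$ of later rows with this property thus satisfies $n/n'=O_{\Pr}(1)$. Condition on which rows these are; sums over $i$ below range over them. They are independent, with independent Poisson coordinates and mean $\mu=\sum_{j\in\mathcal S}\mu_je_j$.

Put $\tilde r_i=r_i-\mu$. Let $s_i$ be the sum of the coordinates of $\tilde r_i$, and let $\bar s$ be the mean of the $s_i$. Then $\E s_i^2\le\Lambda$, $\E\norm{\tilde r_i}_*^2\le S$ and $\E s_i\tilde r_i=\mu$. Expanding the fourth moments and using the Cauchy--Schwarz inequality,
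\[
\E\,s_i^2\norm{\tilde r_i}_*^2\le(1+\Lambda)S+2\norm{\mu}_*^2\le(1+3\Lambda)S.
\]
The coefficients $u_i=1-s_i+\bar s$ sum to $n'$ and satisfy $|u|^2=O_{\Pr}(n\Lambda)$. Moreover,
\[
y:=\sum_iu_ir_i=(1+\bar s)\sum_i\tilde r_i-\sum_i(s_i\tilde r_i-\mu),
\]
and both sums on the right have independent centred terms. Hence $\norm{y}_*^2=O_{\Pr}(n\Lambda)$. Choose a contrast $u'$ on the first $m$ rows that represents $y$ and has length $\norm{y}_*$. Then $v=(u-u')/n'$ has the required properties, and $|v|^2=O_{\Pr}(\Lambda/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmOracle}]
We work on the events of the last three lemmas. There $\bar r$ has finite norm, so $\bar Z\in V$. Put $w=w_\cJ(\bar r)$. Since $\cJ\supseteq\cJ_0$, Lemma \ref{LemMean} gives $|w|^2=O_{\Pr}(\Delta\tau_n/n)$.

By \eqref{eqProj}, the coefficient of $a_l$ in step (ii) is $\bar r_l-w\cdot c_l$, whereas $\Delta\nu_T(\{a_l\})=\bar r_l\ge0$. Whatever the sign of this coefficient, the atom contributes $|w\cdot c_l|/\Delta$ to the error. Hence
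\begin{equation}\label{eqError}
\Delta\norm{\hat\nu_n-\nu_T}_{TV}\le\sum_{l\in\cJ_0}|w\cdot c_l|+\sum_{l\in\cJ_1\setminus\cJ_0}|w\cdot c_l|+\sum_{l\notin\cJ_0}\bar r_l.
\end{equation}
The third sum has mean $O(\Delta\tau_n)$. For the second, note that $\sum_{l\in\cJ_1\setminus\cJ_0}(1+n\mu_l)\lesssim T\tau_n$. By the Cauchy--Schwarz inequality and Lemma \ref{LemProj}(b) with $D=n$, it is $O_{\Pr}(n^\epsilon\sqrt{T\tau_n}\,|w|)$.

In the first sum, $w$ depends on the $c_l$ through $\cJ$. However, it lies in a small space that does not. Let $\Pi$ project on the contrasts orthogonal to all $c_l$ with $l\notin\cJ_1$. Being a shortest solution, $w$ is a combination of the centred columns with $l\notin\cJ$. Also $w-\Pi w=w_{\cJ_1}(\bar r)$. Therefore
\[
w\in U:=\operatorname{span}\big(\{w_{\cJ_1}(\bar r)\}\cup\{\Pi c_j:j\in\cJ_1\setminus\cJ_0\}\big).
\]
The space $U$ is independent of $(c_l)_{l\in\cJ_0}$. For large $n$ the set $\cJ_0$ is nonempty, so $\dim U\le D:=|\cJ_1|$. Furthermore $\sum_{l\in\cJ_0}(1+D\mu_l)\lesssim D\Delta\lesssim T\tau_n$. Lemma \ref{LemProj}(b) thus bounds the first sum in the same way as the second. As $\sqrt{T\tau_n}\,|w|=O_{\Pr}(\Delta\tau_n)$, the theorem follows from \eqref{eqError}.
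\end{proof}

\subsection{Proof of Theorem \ref{ThmDonsker}}

By \eqref{eqTau} we have $K(T)=o(n)$, and $\sqrt T\,n^\epsilon\tau_n\to0$ for small $\epsilon$. Theorem \ref{ThmOracle} then gives $\sqrt T\,\norm{\hat\nu_n-\nu_T}_{TV}\to0$ in probability. The process $t\mapsto T\nu_T((-\infty,t])$ has the law of a standard Poisson process evaluated at $TN(t)$. The first limit is therefore the functional central limit theorem for the Poisson process. The second follows from Slutsky's lemma and the identity
\[
\widehat F_n-F=\hat\lambda_n^{-1}\big(\widehat N_n-N-(\hat\lambda_n-\lambda)F\big).
\]

\subsection{Proof of Theorem \ref{ThmMain}}

Part (a) follows from Theorem \ref{ThmOracle}, from \eqref{eqTau} with a slightly larger $\alpha$, and from
\[
\E\norm{\nu_T-\nu}_{TV}\le\sum_j\min\big\{2q_j,\sqrt{q_j/T}\big\}\to0.
\]

We turn to (b). Further increments of the same length can only help. For fixed $\Delta$, the ratio $K(m\Delta)/m$ tends to zero as $m\to\infty$, and each term is at least $m/(m+1)$ times the previous one. By increasing the sample size we may therefore assume that $K(T)/n\to\rho\in(\rho_\alpha,\infty)$. Then $\Delta=n^{1/\alpha-1+o(1)}$. Take $k$, $\cH$ and $L$ from Proposition \ref{PropSing}. The sequence $a$ of atoms is independent of $M$, and we write $F_a$ for the jump law that it defines. Let $v_f$ be the total variation of $f$.

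\medskip
\emph{The uniform norm.} On the event that $L$ has rank $n$, the vector $Z$ has a density given $M$ and $a_\cH$. The law of $(a_1,Z)$ restricted to this event is thus absolutely continuous on $\R^{n+1}$. For each value of $Z$, the function $\widetilde F_n$ has countably many discontinuities. Hence it is almost surely continuous at $a_1$ on this event. Since $F$ jumps by $q_1/\lambda$ at $a_1$, the first claim follows.

\medskip
\emph{Adding Gaussian noise.} Let $\sigma=e^{-\log^3n}$ and let $g$ be an independent standard normal vector in $\R^n$. Replacing $Z$ by $Z+\sigma g$ amounts to shifting $a_{\cH^c}$ by $\sigma L^\top(LL^\top)^{-1}g$. On $E_0$ this shift has at most $T^2$ nonzero coordinates. By Proposition \ref{PropSing}, with high probability its $\ell^1$ norm is at most $\sigma Te^{C\log^2n}|g|=o_{\Pr}(1)$.

A shift changes the product law of the atoms by at most $v_f$ times its $\ell^1$ norm, in total variation. Conditioning on $M$, $g$ and $a_\cH$, we see that the laws of $(a_\cH,Z)$ and $(a_\cH,Z+\sigma g)$ are at total variation distance $o(1)$. Now
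\begin{equation}\label{eqNoise}
Z+\sigma g=W+La_{\cH^c},\qquad\text{where}\quad W=\sum_{j\in\cH}a_jc_j+\sigma g,
\end{equation}
and $La_{\cH^c}$ is independent of $(a_\cH,W)$. Given $a$, the coordinates of $W$ are independent. Their common law $P_a$ has characteristic function
\[
\varphi_a(u)=\exp\Big(\Delta\sum_{j\in\cH}q_j(e^{iua_j}-1)-\sigma^2u^2/2\Big).
\]

\medskip
\emph{Resampling the heaviest atoms.} Fix $J$ so large that $n^4\Delta^{2-J/3}\to0$. Define $a'$ by redrawing $(a_1,\dots,a_J)$ from its conditional law given the sums
\begin{equation}\label{eqMoments}
\sum_{j\le J}q_ja_j^s,\qquad s=1,\dots,J-1,
\end{equation}
and keeping the other atoms. The pair $(a,a')$ is exchangeable. We claim that
\begin{equation}\label{eqTV}
n\,\norm{P_a-P_{a'}}_{TV}\to0\quad\text{in probability.}
\end{equation}
As the atoms have finite mean, we may assume that $|a_j|,|a'_j|\le n$ for all $j\le k$. Put $u_0=\Delta^{-1/3}$. For $|u|\le u_0$, Taylor's formula and the equality of the sums \eqref{eqMoments} give $|\varphi_a(u)-\varphi_{a'}(u)|=O_{\Pr}(\Delta^{1-J/3})$, uniformly in $u$.

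For larger frequencies we use the atoms in $\cH$ with $j>J$, which are common to $a$ and $a'$. Since $\sum_{l\in\Z}f(x+lh)\le1/h+v_f$, for $u>0$ we have
\[
\Pr\big(\operatorname{dist}(ua_j,2\pi\Z)\le t\big)\le t/\pi+2tv_f/u.
\]
For a small constant $\zeta>0$, this is at most $1/2$ when $t=2\zeta u_0$ and $u\ge u_0$. The probability that the event occurs for all these atoms at a given $u$ is thus at most $2^{J-k/2}$. A grid of mesh $\zeta u_0/n$ in $[u_0,\sigma^{-2}]$ has $e^{O(\log^3n)}$ points, and $k\ge\log^4n$. So with high probability, for every $u$ in this interval, one of these atoms satisfies $\operatorname{dist}(ua_j,2\pi\Z)\ge\zeta u_0$. As $q_k=n^{-o(1)}$, for large $n$ we obtain
\[
|\varphi_a(u)|,\ |\varphi_{a'}(u)|\le\exp\big(-\Delta q_k(1-\cos\zeta u_0)\big)\le\exp(-\Delta^{1/4}),\qquad u_0\le|u|\le\sigma^{-2}.
\]
For $|u|>\sigma^{-2}$ we use the Gaussian factor. These two ranges contribute less than any power of $1/n$ to $\int|\varphi_a-\varphi_{a'}|$.

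By Fourier inversion, the densities of $P_a$ and $P_{a'}$ differ uniformly by $O_{\Pr}(\Delta^{1-J/3})$. Both laws have first absolute moment $O(n\Delta)$, so they put mass $O(n^{-2})$ outside $[-n^3\Delta,n^3\Delta]$. Hence $\norm{P_a-P_{a'}}_{TV}=O_{\Pr}(n^3\Delta^{2-J/3}+n^{-2})$, which proves \eqref{eqTV}.

\medskip
\emph{Conclusion.} By \eqref{eqTV} and exchangeability, the laws of $(a_\cH,W)$ and $(a'_\cH,W)$ are at total variation distance $o(1)$. By \eqref{eqNoise} and the comparison preceding it, so are the laws of $(a_\cH,Z)$ and $(a'_\cH,Z)$. The atoms outside $\cH$ have total weight $o(1)$. Therefore, for every $\epsilon>0$,
\[
\Pr\big(\dL(\widetilde F_n,F_a)\le\epsilon\big)\le\Pr\big(\dL(\widetilde F_n,F_{a'})\le2\epsilon\big)+o(1).
\]
Let $a''$ be a second redraw, so that $a'$ and $a''$ are independent and identically distributed given $(a,Z)$. By Jensen's inequality and the triangle inequality,
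\[
\Pr\big(\dL(\widetilde F_n,F_{a'})\le2\epsilon\big)^2\le\Pr\big(\dL(F_{a'},F_{a''})\le4\epsilon\big).
\]
The right-hand side does not depend on $n$, and it decreases to $\Pr(F_{a'}=F_{a''})$ as $\epsilon\downarrow0$.

It remains to see that this probability is zero. Consider the map sending $(a_1,\dots,a_J)$ to the sums \eqref{eqMoments} together with $a_J$. Its Jacobian is a nonzero multiple of the Vandermonde determinant of $a_1,\dots,a_{J-1}$, so the image law is absolutely continuous. Thus $a_J$ has a conditional density given the sums. Almost surely, then, $a'_J$ is not an atom of $F_{a''}$, and the proof is complete. \qed

\begin{thebibliography}{99}\small

\bibitem{BS10} Z. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.

\bibitem{BG03} B. Buchmann and R. Gr\"ubel. Decompounding: an estimation problem for Poisson random sums. \emph{Ann. Statist.} 31 (2003).

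\bibitem{C18} A. J. Coca. Efficient nonparametric inference for discretely observed compound Poisson processes. \emph{Probab. Theory Related Fields} 170 (2018). arXiv:1512.08472.

\bibitem{C18b} A. J. Coca. Adaptive nonparametric estimation for compound Poisson processes robust to the discrete-observation scheme. arXiv:1803.09849.

\bibitem{CEGHR} A. Coja-Oghlan, A. A. Erg\"ur, P. Gao, S. Hetterich and M. Rolvien. The rank of sparse random matrices. \emph{Random Structures Algorithms} 62 (2023). Numbering as in arXiv:1906.05757.

\bibitem{CG21} J.-S. Coron and A. Gini. Provably solving the hidden subset sum problem via statistical learning. \emph{Mathematical Cryptology} 1(2), 70--84.

\bibitem{D14} C. Duval. When is it no longer possible to estimate a compound Poisson process? \emph{Electron. J. Stat.} 8 (2014).

\bibitem{DK19} C. Duval and J. Kappus. Adaptive procedure for Fourier estimators: application to deconvolution and decompounding. \emph{Electron. J. Stat.} 13 (2019).

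\bibitem{GHP07} A. Gnedin, B. Hansen and J. Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. \emph{Probab. Surv.} 4 (2007).

\bibitem{GMM20} S. Gugushvili, E. Mariucci and F. van der Meulen. Decompounding discrete distributions: a nonparametric Bayesian approach. \emph{Scand. J. Stat.} 47 (2020).

\bibitem{J14} S. Janson. The probability that a random multigraph is simple. II. \emph{J. Appl. Probab.} 51A (2014).

\bibitem{K76} M. Kanter. Probability inequalities for convex sets and multidimensional concentration functions. \emph{J. Multivariate Anal.} 6 (1976).

\bibitem{L94} W. L\"uck. Approximating $L^2$-invariants by their finite-dimensional analogues. \emph{Geom. Funct. Anal.} 4 (1994).

\bibitem{NW22} H. H. Nguyen and M. M. Wood. Random integral matrices: universality of surjectivity and the cokernel. \emph{Invent. Math.} 228 (2022).

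\bibitem{NS99} P. Nguyen and J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. \emph{CRYPTO '99}, Lecture Notes in Comput. Sci. 1666 (1999).

\bibitem{NR12} R. Nickl and M. Rei\ss. A Donsker theorem for L\'evy measures. \emph{J. Funct. Anal.} 263 (2012).

\bibitem{O88} A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A} 47 (1988).

\bibitem{PY97} J. Pitman and M. Yor. The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} 25 (1997).

\bibitem{T15} M. Trabs. Information bounds for inverse problems with application to deconvolution and L\'evy models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 51 (2015).

\bibitem{T12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012).

\bibitem{ZSWB22} I. Zadik, M. J. Song, A. S. Wein and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. \emph{Conference on Learning Theory} (2022).

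\end{thebibliography}

\end{document}
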